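# A Nearly Tight Lower Bound on the Number of Fixed Averages for Off-Policy Prediction with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many running averages are needed to predict the value function of a Markov Reward Process with $k$ linear features. The cross entropy algorithm of Joseph and Bhatnagar compresses the data into $O(k^2)$ averages of functions fixed in advance, and then optimizes. We determine how far this design can go when states are drawn from an unknown distribution $\nu$, each with one sampled successor. We assume that the value function is exactly linear in the features and that $\mathrm P(s,s')\le C\nu(s')$. Arbitrary functions may be averaged, and their exact expectations may be decoded in any way. For a fixed discount factor $\gamma$ and fixed $C>2$, the worst-case number of averages needed to determine the value function lies between $k^{d-2-o(1)}$ and $O(k^{d+2})$, where
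$$d=\frac{\operatorname{arccosh}(C-1)}{\operatorname{arccosh}(1/\gamma)}.$$
For $C\le2$, $(k+1)^2$ averages suffice for every $\gamma$. For $C=5$, rewards in $[-1,1]$ and $1-\gamma\le k^{-2}$, even a small constant error requires $2^{\Omega(k)}$ averages. These lower bounds concern averages fixed in advance. For fixed $\gamma$ and $C$, double sampling or one round of adaptation brings the count back to $O(k^2)$.

## 1. Introduction and Preliminaries

A fixed policy in a finite Markov Decision Process induces a Markov Reward Process (MRP), with transition matrix $\mathrm P$ and rewards $\mathrm R(s,s')\in[-1,1]$. For a discount factor $\gamma\in(0,1)$, its *value function* $V$ is the unique solution of the Bellman equation
$$V(s)=\sum_{s'}\mathrm P(s,s')\big(\mathrm R(s,s')+\gamma V(s')\big).$$
In the *prediction* problem the model is hidden. One observes independent copies of a triplet $(\mathbf s,\mathbf r,\mathbf s')$, where $\mathbf s\sim\nu$, $\mathbf s'\sim\mathrm P(\mathbf s,\cdot)$ and $\mathbf r=\mathrm R(\mathbf s,\mathbf s')$. The problem is *off-policy* when $\nu$ need not be stationary for $\mathrm P$.

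Under *linear function approximation*, each state has a feature vector $\phi(s)\in\mathbb R^k$, and these vectors are the rows of a matrix $\Phi$. A weight vector $z$ is judged by
$$\mathrm{MSE}(z)\triangleq\|V-\Phi z\|_\nu^2,\qquad \|f\|_\nu^2\triangleq\sum_s\nu(s)f(s)^2 .$$
We write $\phi=\phi(\mathbf s)$ and $\phi'=\phi(\mathbf s')$. The temporal difference (TD) error is $\delta(z)\triangleq\mathbf r+\gamma z^\top\phi'-z^\top\phi$.

TD learning converges under on-policy sampling [2] and can diverge off-policy [3]. Two error functions are commonly used in its place. The *Mean Squared Bellman Residue*, $\mathrm{MSBR}(z)=\mathbb E[(\mathbb E[\delta(z)\mid\mathbf s])^2]$, vanishes only at the true value function. Its usual estimator, however, needs two independent successors of each state. The *Mean Squared Projected Bellman Error* (MSPBE), which underlies least squares TD (LSTD) [4] and gradient TD [5], needs only one.

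Joseph and Bhatnagar [1] write the latter as
$$\mathrm{MSPBE}(z)=\big(\omega^{(0)}+\omega^{(1)}z\big)^\top\omega^{(2)}\big(\omega^{(0)}+\omega^{(1)}z\big),\tag{1}$$
with $\omega^{(0)}=\mathbb E[\mathbf r\phi]$, $\omega^{(1)}=\mathbb E[\phi(\gamma\phi'-\phi)^\top]$ and $\omega^{(2)}=\mathbb E[\phi\phi^\top]^{-1}$. Their algorithm SCE-MSPBEM rests on the fact that these expectations are *decoupled* from $z$. One recursion tracks them in quadratic memory, and a cross entropy search scores any candidate $z$ without returning to the data.

Off-policy, a minimizer of (1) can be far from $V$ [6, 7]. The cross entropy search needs neither gradients nor convexity, so a natural remedy is to keep the architecture and build a better objective from other averages. We ask how many averages such an objective must contain.

Some coverage condition is needed. We use the coefficient through which [1] relates MSE to MSBR, in the form
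$$C(\nu)\triangleq\max_{s,s'}\frac{\mathrm P(s,s')}{\nu(s')}.$$
(The denominator is printed as $\nu(s)$ in [1]. The two forms agree for uniform $\nu$.) This is now called *pushforward concentrability*. Xie and Jiang [8] showed that when it is bounded, a realizable value function can be learned from polynomially many samples. Their method revisits the stored data for each pair of candidates. The sample complexity lower bounds of [9, 10, 11] rely on weaker notions of coverage.

The closest earlier result is due to Perdomo, Krishnamurthy, Bartlett and Kakade [12]. They consider estimators that depend on a particular list of low-order moments, and show that these fail when the LSTD matrix is singular. Related quantities govern the approximation factors in [13] and the finite-sample bounds in [14]. This leaves open whether another list of averages of similar length succeeds when $C(\nu)$ is bounded. In econometrics, it is known that finitely many instruments can fail to identify a conditional moment model [15]. Counting the expectations that determine a functional is a form of elicitation complexity [16].

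Our lower bound takes a one-dimensional measure with many vanishing moments and plants it along a hidden direction. This idea comes from lower bounds for statistical queries [17] and communication [18]. Dagan and Feldman [19] used it against non-adaptive statistical queries for linear classification. Statistical query bounds concern bounded queries answered up to a tolerance, whereas we obtain exact equality for arbitrary statistics.

#### Our Contributions

We consider MRPs whose value function is linear in the features and which satisfy $C(\nu)\le C$. For $C>2$, put
$$d=d(\gamma,C)\triangleq\frac{\operatorname{arccosh}(C-1)}{\operatorname{arccosh}(1/\gamma)}.\tag{2}$$
For methods whose answer is a function of finitely many expectations fixed in advance, we prove the following.

1. **Lower bound.** For fixed $\gamma$, $C>2$ and odd $m<d$, the worst case requires $\Omega((k/\ln k)^m)$ averages. This holds even on ergodic chains.
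2. **Nearly matching upper bound.** For every even $2n>d$, an explicit list of at most $(k+1)^{2n}$ averages suffices.
3. **A sharp threshold.** A quadratic number of averages suffices for every discount factor if and only if $C\le2$. For each $C>2$, the exponent grows like $(1-\gamma)^{-1/2}$ as $\gamma\to1$.
4. **Long horizons.** For $C\ge5$ and $1-\gamma\le k^{-2}$, guaranteeing $\sqrt{\mathrm{MSE}}<1/20$ requires $2^{\Omega(k)}$ averages.

We also show that double sampling, or a second list of averages chosen after the first is known, removes the obstruction. To our knowledge, no superquadratic lower bound on the number of averages was known for this problem.

## 2. Proposed Construction

### 2.1 Summary of Notation

The Euclidean norm is $\|\cdot\|$, the unit sphere of $\mathbb R^k$ is $\mathbb U_k$, and $\mathbf 1_s$ is the point mass at $s$. Inequalities between measures hold pointwise.

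The Chebyshev polynomials are defined by $T_m(\cos a)=\cos ma$ and $U_{m-1}(\cos a)=\sin ma/\sin a$. They satisfy
$$T_m(\cosh a)=\cosh ma,\qquad T_m(x)^2-1=(x^2-1)U_{m-1}(x)^2,\qquad T_{2m}=2T_m^2-1 .$$
For $C>2$, the sign of $T_m(1/\gamma)-(C-1)$ is therefore the sign of $m-d$.

### 2.2 Background: Decoupled Schemes

Fix a finite set $\mathbb S$ and a feature map $\phi:\mathbb S\to\mathbb R^k$. An *instance* consists of a distribution $\nu$ on $\mathbb S$ and an MRP on the support of $\nu$, subject to three assumptions.

- **Assumption (A1):** The features are perfect, *i.e.*, $V=\Phi z^*$ on the support of $\nu$ for some $z^*$.
- **Assumption (A2):** $\mathrm P(s,s')\le C\nu(s')$ for all $s,s'$ in the support.
- **Assumption (A3):** $\mathbb E[\phi\phi^\top]$ is non-singular.

A *decoupled scheme of size $N$* is a pair of maps
$$h:\mathbb S\times[-1,1]\times\mathbb S\to\mathbb R^N,\qquad \Psi:\mathbb R^N\to\mathbb R^k .$$
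Its answer on an instance is $\Psi(\omega_*)$, where $\omega_*\triangleq\mathbb E[h(\mathbf s,\mathbf r,\mathbf s')]$. Both maps may depend on $\mathbb S,\phi,\gamma$ and $C$, but not on the instance. We impose no condition of continuity, magnitude or computability.

The scheme is *exact* if its answer has zero MSE on every instance. Let $N^*(k,\gamma,C)$ be the least $N$ such that every $(\mathbb S,\phi)$ with $k$ features admits an exact scheme of size $N$.

**Remark 1.** The target of SCE-MSPBEM is a minimizer of (1), which is the answer of a scheme of size $2k^2+k$. Our model grants that tracking and optimization both succeed perfectly, so we do not use the convergence theorem of [1]. The model does not cover algorithms that store transitions or adapt their statistics to the data. In particular, our results are not memory lower bounds for general streaming algorithms.

The upper bound uses the following *polynomial scheme of order $n$*. Let $p(\phi)$ list the monomials of degree at most $2n-1$ in the coordinates of $\phi$, including the constant. The scheme returns a solution $z$ of
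$$\mathbb E[\mathbf r\,p(\phi)]+\mathbb E\big[p(\phi)(\gamma\phi'-\phi)^\top\big]z=0 .\tag{3}$$
Its size is at most $(k+1)^{2n}$.

### 2.3 Background: Three Classical Facts

**(F1)** (Kiefer and Wolfowitz [20].) If finitely many vectors $g(s)$ span $\mathbb R^N$, there is a distribution $\xi$ on them such that $M=\sum_s\xi(s)g(s)g(s)^\top$ is invertible and $g(s)^\top M^{-1}g(s)\le N$ for all $s$.

**(F2)** (Spherical caps [21].) If $u$ is uniform on $\mathbb U_k$ and $s\in\mathbb U_k$, then $\mathbb P(|u^\top s|>t)\le2e^{-kt^2/2}$ for $t\ge0$.

**(F3)** (Funk–Hecke and Laplace formulas [22, Chapter 2].) Let $k\ge3$ and $|t|<1$. Let $\mu_{u,t}$ be the uniform distribution on the slice $\{v\in\mathbb U_k:u^\top v=t\}$. The operator that sends $G$ to $u\mapsto\int G\,d\mu_{u,t}$ is a contraction of $L^2(\mathbb U_k)$. It multiplies spherical harmonics of degree $\ell$ by the degree-$\ell$ polynomial
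$$Q_\ell(t)=\mathbb E\big[(t+i\sqrt{1-t^2}\,X)^\ell\big],$$
where $X$ is one coordinate of a uniform point of $\mathbb U_{k-1}$.

### 2.4 Outline of the Hard Instances

Given $h$, we build two instances with the same $\omega_*$ and opposite value functions, both proportional to a linear function $f$. There are four ingredients.

**1. A blind spot in one dimension.** Suppose that $\{f\ge y\}$ and $\{f\le-y\}$ each have mass at least $1/C$, where $y>1/\gamma$. By mixing transitions to these two sets, we can give $\gamma\mathrm Pf$ any prescribed values $\psi\in[-1,1]$ without violating (A2). We choose $\psi$ so that the residual $f-\psi$ is orthogonal to all low-degree polynomials in $f$.

**2. A hidden direction.** We place this configuration along a random direction in $\mathbb R^k$. Any fixed statistic then has a very small correlation with the residual.

**3. Exact cancellation.** A small mass on states with $|f|\le1/2$ removes the remaining correlation. An optimal design controls the mass required.

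**4. Two hubs.** Nonzero rewards are paid only on entering one of two hub states. The instances differ only in how they divide probability between the hubs.

## 3. Analysis

We begin with the one-dimensional configuration. Its coefficients are those of a divided difference.

**Lemma 1.** *Let $m\ge1$ be odd and $y>1$. Put*
$$(x_0,\psi_0)=(y,1),\qquad (x_m,\psi_m)=(-y,-1),\qquad (x_j,\psi_j)=\Big(\cos\frac{j\pi}{m},\,(-1)^{j+1}\Big)\quad(0<j<m).$$
*There are positive weights $w_j$ with $w_0=w_m=1$ such that*
$$\sum_{j=0}^m w_j(x_j-\psi_j)\,q(x_j)=0\quad\text{whenever }\deg q<m,\qquad\quad \sum_{j=0}^m w_j=\frac{2(T_m(y)+1)}{y+1}.\tag{4}$$

*Proof:* The $x_j$ are the $m+1$ simple zeros of $W(x)=(x^2-y^2)U_{m-1}(x)$. Taking the coefficient of $x^m$ in Lagrange's interpolation formula gives $\sum_jq(x_j)/W'(x_j)=0$ for $\deg q<m$. So the first identity holds with
$$w_j\triangleq\frac{K}{W'(x_j)(x_j-\psi_j)},\qquad K\triangleq2y(y-1)U_{m-1}(y)>0 .$$

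Since $U_{m-1}$ is even, $W'(\pm y)=\pm2yU_{m-1}(y)$. Hence $w_0=w_m=1$. For $0<j<m$, differentiating $\sin ma/\sin a$ gives $U_{m-1}'(x_j)=(-1)^{j+1}m/(1-x_j^2)$. It follows that
$$w_j=\frac{K\,(1-(-1)^jx_j)}{m\,(y^2-x_j^2)}>0 .$$

To compute the sum, take $q(x)=(T_m(x)-x)/(x^2-1)$. As $m$ is odd, this is an odd polynomial of degree less than $m$. At an interior node we have $\psi_j=-T_m(x_j)$ and $T_m(x_j)^2=1$, so $(x_j-\psi_j)q(x_j)=-1$. At each end node the same product equals $(T_m(y)-y)/(y+1)$. The first identity thus yields
$$\sum_{0<j<m}w_j=\frac{2(T_m(y)-y)}{y+1}.$$
Adding $w_0+w_m=2$ gives the second identity. ∎

The next lemma shows that vanishing moments hide a configuration from any fixed function on the sphere.

**Lemma 2.** *Let $k\ge3$ and let $m$ be odd. Let $a_j,t_j$ be finitely many reals with $|t_j|\le\tau<1$ and $\sum_ja_jq(t_j)=0$ whenever $\deg q<m$. For bounded measurable $G:\mathbb U_k\to\mathbb R^N$ and uniform $u\in\mathbb U_k$,*
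$$\mathbb E_u\Big\|\sum_ja_j\int G\,d\mu_{u,t_j}\Big\|^2\le\Big(\sum_j|a_j|\Big)^2\Big(\tau^2+\frac m{k-1}\Big)^m\sup\|G\|^2 .$$

*Proof:* By (F3), the operator on the left has eigenvalue $\lambda_\ell=\sum_ja_jQ_\ell(t_j)$ on harmonics of degree $\ell$. This is zero for $\ell<m$.

Let $\ell\ge m$ and $|t|\le\tau$, and put $Z=t+i\sqrt{1-t^2}X$. Then $|Z|^2\le\min\{1,\tau^2+X^2\}$. For the integer $b=(m+1)/2$,
$$\mathbb E X^{2b}=\prod_{l=0}^{b-1}\frac{2l+1}{k-1+2l}\le\Big(\frac m{k-1}\Big)^b .$$
The inequalities of Jensen and Minkowski give
$$|Q_\ell(t)|\le\mathbb E|Z|^m\le\big(\mathbb E|Z|^{2b}\big)^{m/(2b)}\le\Big(\tau^2+\frac m{k-1}\Big)^{m/2}.$$
This bounds every $|\lambda_\ell|$. Apply Parseval's identity to each coordinate of $G$ and sum. ∎

We now pass from small correlation to zero correlation. The condition on the number $N\ge1$ of statistics is
$$N\Lambda^m\le\Big(\frac{y-1}{48y^2}\Big)^2,\qquad\text{where }\ \Lambda\triangleq\frac{9y^2\ln(16N)+2m}{k}.\tag{5}$$

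**Lemma 3.** *Let $k\ge3$, let $m$ be odd, and let $y>1$ and $C\ge T_m(y)+1$. There is a finite set $\mathbb S_0\subset\mathbb U_k$ with the following property. For every $N$ satisfying (5) and every $g:\mathbb S_0\to\mathbb R^N$, there exist a linear function $f$, a distribution $\nu_0$ on $\mathbb S_0$ and a map $\psi:\mathbb S_0\to[-1,1]$ such that:*

*(i) $\nu_0(f\ge y)\ge1/C$ and $\nu_0(f\le-y)\ge1/C$;*

*(ii) $|f|\le y+\frac1{10}$ on the support of $\nu_0$, and this support lies in no affine hyperplane;*

*(iii) $\sum_s\nu_0(s)\big(f(s)-\psi(s)\big)g(s)=0$.*

*Proof:* **Step 1: the state space.** Put $\beta=(y-1)/(4y)$, so that $2/(y+1)<1-\beta$. Choose $\eta>0$ with $2(1+\eta)^2/(y+1)<1-\beta$.

For $\epsilon\in(0,\frac1{20}]$, take $x_j,\psi_j,w_j$ from Lemma 1 with $y+\epsilon$ in place of $y$. The numbers $|x_j-\psi_j|$ stay bounded away from zero as $\epsilon\to0$. By (4) and continuity, we can fix $\epsilon$ so small that
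$$\frac{(1+\eta)^2}{C}\sum_jw_j\le1-\beta,\qquad\quad \frac1{1+\eta}\le\frac{x_j-\psi_j}{x-\psi_j}\le1+\eta\quad\text{for }|x-x_j|\le\epsilon .\tag{6}$$

Partition $\mathbb U_k$ into finitely many Borel cells of diameter at most $\epsilon/\sqrt k$. Let $\mathbb S_0$ contain one point of each cell, and let $\pi:\mathbb U_k\to\mathbb S_0$ send each point to the representative of its cell. These choices do not depend on $N$ or $g$.

**Step 2: normalizing $g$.** Statement (iii) is unchanged by an invertible linear transformation of the span of the $g(s)$. By (F1), applied within that span, we may assume that some distribution $\xi$ on $\mathbb S_0$ satisfies
$$\sum_s\xi(s)g(s)g(s)^\top=I,\qquad \|g(s)\|^2\le N\quad\text{for all }s .$$
If $g\equiv0$, any direction $u$ works below and the correction in Step 4 is omitted.

**Step 3: choosing the direction.** Put $L=\sqrt{k/(8\ln(16N))}\le\sqrt k$. Since $8(y+\epsilon)^2\le9y^2$,
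$$\frac{(y+\epsilon)^2}{L^2}+\frac m{k-1}\le\Lambda<1,$$
where the last inequality follows from (5).

For $u\in\mathbb U_k$, define $f(s)=Lu^\top s$, and let $\mu_j$ be the image of $\mu_{u,x_j/L}$ under $\pi$. Then $|f-x_j|\le\epsilon$ on the support of $\mu_j$. Set
$$a_j=\frac{1+\eta}{C}w_j(x_j-\psi_j),\qquad \rho=\sum_ja_j\sum_s\mu_j(s)g(s),\qquad B=\{s\in\mathbb S_0:|f(s)|\le\tfrac12\}.$$

We have $|x_j-\psi_j|\le2y$, so (6) gives $\sum_j|a_j|\le2y$. For uniform $u$, Lemma 2 with $G=g\circ\pi$ yields $\mathbb E_u\|\rho\|^2\le4y^2N\Lambda^m$.

By (F2), each fixed $s$ lies outside $B$ with probability at most $2e^{-k/(8L^2)}=1/(8N)$. Hence $\mathbb E_u\sum_{s\notin B}\xi(s)\|g(s)\|^2\le1/8$.

By Markov's inequality, each of these two quantities exceeds four times its bound with probability at most $1/4$. Fix a $u$ for which neither does. Then
$$\|\rho\|\le4y\sqrt{N\Lambda^m},\qquad M_B\triangleq\sum_{s\in B}\xi(s)g(s)g(s)^\top\succeq\tfrac12I .\tag{7}$$

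**Step 4: assembling $\nu_0$.** We build $\nu_0$ as a sum of nonnegative measures, each carrying its own target in $[-1,1]$ at each state. We then let $\psi(s)$ be the mass-weighted average of the targets at $s$, with $\psi(s)=0$ where there is no mass. The sum in (iii) is additive over these pieces.

*Planted pieces.* For each $j$, give $s$ the mass $a_j\mu_j(s)/(f(s)-\psi_j)$ and the target $\psi_j$. By (6), this piece is nonnegative and has total mass between $w_j/C$ and $(1+\eta)^2w_j/C$. The pieces $j=0$ and $j=m$ lie in $\{f\ge y\}$ and $\{f\le-y\}$ respectively, which proves (i). Together the planted pieces have mass at most $1-\beta$, and they contribute $\rho$ to (iii).

*Correction.* For $s\in B$, put $c(s)=-\xi(s)g(s)^\top M_B^{-1}\rho$. Give $s$ the mass $2|c(s)|$ and the target $f(s)-\frac12\operatorname{sign}c(s)\in[-1,1]$. This piece contributes $\sum_{s\in B}c(s)g(s)=-\rho$. By Cauchy–Schwarz, (7) and (5), its mass satisfies
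$$2\sum_{s\in B}|c(s)|\le2\sqrt{\rho^\top M_B^{-1}\rho}\le8\sqrt2\,y\sqrt{N\Lambda^m}<\beta .$$

*Remainder.* Spread the remaining positive mass uniformly over $B$, with target $f(s)$. It contributes zero. The next paragraph shows in particular that $B$ is nonempty, so (iii) holds.

It remains to prove (ii). Every piece is supported where $|f|\le y+2\epsilon\le y+\frac1{10}$. Put $t=1/(4\sqrt k)$. Any unit vector $e$ can be written, up to sign, as $\alpha u+\alpha'u'$, with $\alpha,\alpha'\ge0$ and $u'$ a unit vector orthogonal to $u$. For $v=tu+\sqrt{1-t^2}\,u'$, both $\pi(v)$ and $\pi(-v)$ lie in $B$. Moreover $e^\top v\ge t>\epsilon/\sqrt k$, so $e^\top\pi(v)>0>e^\top\pi(-v)$. Thus no nonzero linear function is constant on $B$. ∎

Call two instances *twins for $h$* if they have the same $\nu$ and the same $\omega_*$, and their value functions are $V$ and $-V$. A scheme using $h$ gives the same answer on both. By the triangle inequality, it has $\sqrt{\mathrm{MSE}}\ge\|V\|_\nu$ on one of them, so it does no better there than predicting zero.

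**Proposition 1.** *Let $k\ge3$, let $m$ be odd, and let $y>1/\gamma$ and $C\ge T_m(y)+1$. Put $\theta=\min\{\frac16,\,1-\frac1{\gamma y}\}$. There is a pair $(\mathbb S,\phi)$ with $k$ features such that every $h$ whose size satisfies (5) has ergodic twins with $\|V\|_\nu\ge\theta/(3\sqrt C)$.*

*Proof:* Take $\mathbb S_0$ from Lemma 3 and add two hubs $o_1,o_{-1}$. Let $\phi(s)=s$ on $\mathbb S_0$ and $\phi(o_{\pm1})=0$. A transition into $o_\sigma$ pays $\sigma$, and all other transitions pay zero. Given $h$, apply Lemma 3 to
$$g(s)=h(s,1,o_1)-h(s,-1,o_{-1}).\tag{8}$$
Write $D=f-\psi$. By (ii), $|D|<3y$ on the support of $\nu_0$. Extend $f$ by zero to the hubs.

For $|x|\le y$, let $\alpha[x]$ be the mixture of $\nu_0(\cdot\mid f\ge y)$ and $\nu_0(\cdot\mid f\le-y)$ under which $f$ has mean $x$. By (i), $\alpha[x]\le C\nu_0$. Let $\bar f$ be the mean of $f$ under $\nu_0$. For $\zeta=\pm1$ and $s$ in the support of $\nu_0$, define
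$$\begin{aligned}
\nu&=(1-\theta)\nu_0+\tfrac\theta2(\mathbf 1_{o_1}+\mathbf 1_{o_{-1}}),\\
\mathrm P_\zeta(s,\cdot)&=(1-\theta)\,\alpha\Big[\frac{\psi(s)}{\gamma(1-\theta)}\Big]+\frac\theta2\sum_{\sigma=\pm1}\Big(1+\frac{\sigma\zeta D(s)}{3y}\Big)\mathbf 1_{o_\sigma},\\
\mathrm P_\zeta(o_{\pm1},\cdot)&=\tfrac13\nu_0+\tfrac23\,\alpha[-\bar f/2].
\end{aligned}$$
These are well defined because $\gamma(1-\theta)y\ge1$ and $|\bar f|\le2y$.

*Coverage.* Note that $C>2$, so $\frac13+\frac23C\le\frac56C\le(1-\theta)C$. On $\mathbb S_0$, every row of $\mathrm P_\zeta$ is therefore at most $(1-\theta)C\nu_0=C\nu$. A hub is entered with probability at most $\theta\le C\nu(o_\sigma)$. This proves (A2), and (A3) follows from (ii).

*Ergodicity.* Each supported state of $\mathbb S_0$ leads to both hubs, and each hub leads to every such state. There are cycles of lengths two and three. So the chain is irreducible and aperiodic.

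*Value functions.* At a supported $s\in\mathbb S_0$ we have $\gamma\mathrm P_\zeta f(s)=\psi(s)$, and the mean reward is $\zeta\theta D(s)/(3y)$. At a hub, $f$, $\mathrm P_\zeta f$ and the reward all vanish. Hence $V_\zeta=\zeta\theta f/(3y)$ solves the Bellman equation, which proves (A1). By (i),
$$\|V_\zeta\|_\nu^2\ge\frac{\theta^2}9\cdot\frac{2(1-\theta)}C\ge\frac{\theta^2}{9C}.$$

*Averages.* Only the transitions into the hubs depend on $\zeta$. The two values of $\omega_*$ thus differ by
$$\frac{\theta(1-\theta)}{3y}\sum_s\nu_0(s)D(s)g(s),$$
which is zero by (iii). ∎

The separation in Proposition 1 shrinks as $y$ approaches $1/\gamma$. Giving the hubs a nonzero value makes it an absolute constant, at some cost in the exponent.

**Proposition 2.** *Let $k\ge3$, let $m$ be odd, and let $\gamma\ge0.9$, $\ 1+6(1-\gamma)/\gamma\le y\le2$ and $C\ge T_m(y)+3$. There is a pair $(\mathbb S,\phi)$ with $k+2$ features such that every $h$ whose size satisfies (5) has twins with $\|V\|_\nu\ge1/20$.*

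*Proof:* Use Lemma 3 with $C-2$ in place of $C$. Add the two hubs and an absorbing state $\dagger$. The features are $(s,1,0)$ on $\mathbb S_0$, $(0,0,1)$ at the hubs, and zero at $\dagger$. Keep the rewards, the function (8) and the notation $D=f-\psi$ from the previous proof.

Put $b=\gamma/8$ and $a=\gamma^2/4+\gamma/8$. The function
$$v(s)=a+bf(s)\quad(s\in\mathbb S_0),\qquad v(o_{\pm1})=\gamma/2,\qquad v(\dagger)=0$$
is linear in the features. On $\{f\ge y\}$, the lower bound on $y$ gives $v\ge\frac12+\frac14(1-\gamma)^2$. So there is a mixture $\alpha$ of $\nu_0(\cdot\mid f\ge y)$ and $\mathbf 1_\dagger$ under which $v$ has mean $1/2$. Define
$$\begin{aligned}
\nu&=\tfrac1C\big((C-2)\nu_0+\mathbf 1_\dagger+\tfrac12\mathbf 1_{o_1}+\tfrac12\mathbf 1_{o_{-1}}\big),\\
\mathrm P_\zeta(s,\cdot)&=\frac{1+\psi(s)}4\,\alpha+\frac{1-\psi(s)}4\,\mathbf 1_\dagger+\sum_{\sigma=\pm1}\frac{1+2\sigma\zeta bD(s)}4\,\mathbf 1_{o_\sigma},\\
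\mathrm P_\zeta(o_{\pm1},\cdot)&=\alpha .
\end{aligned}$$
Here $|2bD|\le3.1/4<1$, so these are distributions.

On $\mathbb S_0$, every row is at most $(C-2)\nu_0=C\nu$. A hub is entered with probability at most $\frac12=C\nu(o_\sigma)$, and $C\nu(\dagger)=1$. Thus (A2) holds. Assumption (A3) again follows from (ii).

At a supported $s\in\mathbb S_0$ we have $\gamma\mathrm P_\zeta v(s)=a+b\psi(s)$, and the mean reward is $\zeta bD(s)$. At the other three states the reward is zero and $\gamma\mathrm P_\zeta v=v$. So $V_\zeta=\zeta v$. The difference between the two values of $\omega_*$ is again a multiple of the sum in (iii).

Finally, $v\ge a-2.1b\ge0.078$ on the support of $\nu_0$, which has $\nu$-mass $(C-2)/C>1/2$. Therefore $\|v\|_\nu\ge1/20$. ∎

For the upper bound we exhibit a polynomial that detects every nonzero error. As in the classical analysis of Krylov methods, the source of its strength is the growth of $T_n$ outside $[-1,1]$.

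**Lemma 4.** *Assume (A2), and let $n\ge1$ satisfy $T_{2n}(1/\gamma)>C-1$. Let $f$ be a function on the support of $\nu$ such that*
$$\mathbb E_\nu\big[q(f)\,(f-\gamma\mathrm Pf)\big]=0\qquad\text{whenever }\deg q\le2n-1.\tag{9}$$
*Then $f=0$.*

*Proof:* Let $\mathrm Pf$ attain its maximum $M_+$ at $s_+$ and its minimum $M_-$ at $s_-$. If $M_+=M_-$, then (9) with $q(f)=f-\gamma M_+$ gives $f\equiv\gamma M_+$. It follows that $M_+=\gamma M_+$, and so $f=0$.

Suppose instead that $M_+>M_-$. Put $a=\gamma(M_++M_-)/2$ and $b=\gamma(M_+-M_-)/2$, and define
$$x=\frac{f-a}b,\qquad \psi=\frac{\gamma\mathrm Pf-a}b\in[-1,1].$$
Then $f-\gamma\mathrm Pf=b(x-\psi)$, and
$$2x(x-\psi)=x^2-\psi^2+(x-\psi)^2\ge x^2-1.$$
Apply (9) to the polynomial $xU_{n-1}(x)^2$, which has degree $2n-1$. This gives
$$0\ge\mathbb E_\nu\big[(x^2-1)U_{n-1}(x)^2\big]=\mathbb E_\nu\big[T_n(x)^2\big]-1 .\tag{10}$$

The largest zero of $T_n$ is $t_0=\cos(\pi/2n)\ge0$. Let $F(t)=T_n(t)^2$ for $t\ge t_0$ and $F(t)=0$ otherwise. All zeros of $T_n$ are real, so $F$ is convex and nonnegative. Also $T_n(t)^2\ge F(t)+F(-t)$ for all $t$.

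Observe that $\mathrm Px(s_+)-\mathrm Px(s_-)=2/\gamma$. Using (A2), then Jensen's inequality, and then convexity once more, we obtain
$$\begin{aligned}
C\,\mathbb E_\nu\big[T_n(x)^2\big]&\ge\sum_{s'}\mathrm P(s_+,s')F(x(s'))+\sum_{s'}\mathrm P(s_-,s')F(-x(s'))\\
&\ge F\big(\mathrm Px(s_+)\big)+F\big(-\mathrm Px(s_-)\big)\\
&\ge2F(1/\gamma)=T_{2n}(1/\gamma)+1>C .
\end{aligned}$$
This contradicts (10). ∎

We can now state the main theorem.

**Theorem 1.** *Consider instances satisfying (A1)–(A3), with $d$ as in (2).*

*(a) If $C\le2$, then $N^*(k,\gamma,C)\le(k+1)^2$ for every $\gamma$. If $C>2$ and $2n>d$, then $N^*(k,\gamma,C)\le(k+1)^{2n}$.*

*(b) Fix $\gamma$, $C>2$ and an odd positive integer $m<d$. There is $c>0$ such that $N^*(k,\gamma,C)\ge c\,(k/\ln k)^m$ for all large $k$, even if only ergodic instances are admitted. Consequently, for every $\gamma$ and every $C>2$,*
$$d-2\le\liminf_{k\to\infty}\frac{\ln N^*}{\ln k}\le\limsup_{k\to\infty}\frac{\ln N^*}{\ln k}\le d+2 .$$

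*(c) There is an absolute constant $K_0\ge4$ with the following property. Let $C\ge5$, and let $m$ be an odd positive integer with*
$$m\le\min\Big\{\frac k{K_0},\ \frac1{4\sqrt{1-\gamma}}\Big\}.$$
*For some feature map with $k+2$ features, every decoupled scheme of size at most $(k/m)^{m/2}$ has $\sqrt{\mathrm{MSE}}\ge1/20$ on some instance. In particular, when $1-\gamma\le k^{-2}$, a smaller error requires size $2^{\Omega(k)}$.*

*Proof:* (a) Take $n=1$ if $C\le2$. In both cases $T_{2n}(1/\gamma)>C-1$. The vector $z^*$ solves (3), because $\mathbb E[\delta(z^*)\mid\mathbf s]=0$.

Let $z$ be any solution, and put $f=\Phi(z^*-z)$. Then $\mathbb E[\delta(z)\mid\mathbf s]=(f-\gamma\mathrm Pf)(\mathbf s)$. A polynomial of degree at most $2n-1$ in $f$ is a linear combination of the entries of $p(\phi)$. So (9) holds, and Lemma 4 gives $f=0$ on the support. The polynomial scheme is therefore exact.

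(b) Since $T_m(1/\gamma)<C-1$, we can choose $y>1/\gamma$ with $T_m(y)\le C-1$. Let $c\le1$ and $N\le c(k/\ln k)^m$. For large $k$ we have $\ln(16N)\le(m+1)\ln k$, so $\Lambda\le c'\ln k/k$ for a constant $c'=c'(m,y)$. Hence $N\Lambda^m\le c\,(c')^m$, and (5) holds if $c$ is small enough. By Proposition 1, no scheme of size $N$ is exact.

For the displayed bounds, note that the largest odd integer below $d$ is at least $d-2$, and the smallest even integer above $d$ is at most $d+2$. When $d\le1$, the lower bound is trivial.

(c) The hypothesis forces $\gamma\ge15/16$. Take $y=1+1/(2m^2)\le3/2$. Then
$$y-1\ge8(1-\gamma)\ge6(1-\gamma)/\gamma.$$
Since $y\le\cosh(1/m)$, we also have $T_m(y)\le\cosh1<2$. So Proposition 2 applies once (5) is verified.

Put $x=k/m$ and let $N\le x^{m/2}$. Then $9y^2\ln(16N)+2m\le m(63+11\ln x)$. Using also $m^4\le5^m$, we get
$$N\Lambda^m\le\Big(\frac{63+11\ln x}{\sqrt x}\Big)^m,\qquad\quad \Big(\frac{y-1}{48y^2}\Big)^2\ge\frac1{216^2m^4}\ge\Big(\frac1{5\cdot216^2}\Big)^m .$$
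Thus (5) holds whenever $x$ is at least a suitable absolute constant $K_0$.

If $1-\gamma\le k^{-2}$ and $k$ is large, let $m$ be the largest odd integer not exceeding $k/K_0$. Then $(k/m)^{m/2}\ge K_0^{m/2}=2^{\Omega(k)}$. ∎

**Remark 2.** As $\gamma\to1$, $\operatorname{arccosh}(1/\gamma)\sim\sqrt{2(1-\gamma)}$. So for each $C>2$, no fixed power of $k$ suffices for all discount factors.

**Remark 3.** The propositions may be applied to $h$ together with all pairwise products of its coordinates. If $N(N+3)/2$ satisfies (5), the resulting twins share both the mean and the covariance of $h$. The sample averages then have the same Gaussian limit law under the two instances.

### 3.1 Complexity without Decoupling or with Double Sampling

The lower bound needs both a single successor and a list of statistics fixed in advance. The second part of the next proposition follows [8] in letting the test functions depend on the candidates to be separated.

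**Proposition 3.** *Assume (A1)–(A3), and let $n\ge1$ satisfy $T_{2n}(1/\gamma)>C-1$.*

*(i) With two conditionally independent successors per sampled state, $(k+1)^2$ fixed averages determine $V$.*

*(ii) With one successor, $V$ is determined by $\omega^{(0)}$ and $\omega^{(1)}$ together with at most $(C+1)(2n)^C$ further averages, chosen after $\omega^{(0)}$ and $\omega^{(1)}$ are known.*

*Proof:* (i) MSBR is the expected product of the two TD errors. Its coefficients as a polynomial in $z$ are given by $(k+1)^2$ averages. It vanishes exactly when $\Phi z$ solves the Bellman equation.

(ii) The solutions of $\omega^{(0)}+\omega^{(1)}z=0$ form an affine space $z_0+\mathcal K$ containing $z^*$. Let $l=\dim\mathcal K$. For $f\in\Phi\mathcal K$ we have $\|f\|_\nu^2=\gamma\mathbb E_\nu[f\,\mathrm Pf]$, and so $\|\mathrm Pf\|_\nu\ge\|f\|_\nu$.

By (A3), $\Phi\mathcal K$ has an orthonormal basis $f_1,\dots,f_l$ in $L^2(\nu)$. Bessel's inequality and (A2) give
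$$l\le\sum_{i=1}^l\|\mathrm Pf_i\|_\nu^2\le\sum_s\nu(s)\sum_{s'}\frac{\mathrm P(s,s')^2}{\nu(s')}\le C .$$

Choose a basis $u_1,\dots,u_l$ of $\mathcal K$. Form the system (3) with the $l$ features $u_i^\top\phi$ and with $\delta(z_0)$ in place of $\mathbf r$. This takes at most $(l+1)(2n)^l$ averages. The coordinates of $z^*-z_0$ solve the system, and Lemma 4 shows, as in Theorem 1(a), that the solution is unique. ∎

For $C=5$ and $1-\gamma=k^{-2}$, one can take $n=O(k)$. Two stages then need polynomially many averages, while one stage needs exponentially many.

## 4. Numerical Illustrations

This section evaluates the formulas above. No simulation is involved.

### 4.1 A Four-State Example

The case $m=3$ of Lemma 1 already defeats the objective (1). Let $\gamma=0.9$, $y=1/\gamma$ and $w=4y(y-1)$. Take four states with scalar features $y,\frac12,-\frac12,-y$, and let $\nu$ be proportional to $(1,w,w,1)$. The first two states move to the first state, and the last two move to the last. Then $C(\nu)=2+2w<3$.

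The rewards $\pm(\phi-\gamma\mathrm P\phi)$ give the value functions $\pm\phi$. In both cases $\omega^{(0)}=\omega^{(1)}=0$, so MSPBE vanishes for every $z$.

### 4.2 Parameters of the Star and Ring Benchmarks

Under uniform sampling, the star and ring benchmarks of [1] have $C(\nu)=7$ and $C(\nu)=10$. Table 1 evaluates Theorem 1 at the discount factors used there. The entries describe the worst case over all instances with these parameters as $k\to\infty$, and not the small benchmarks themselves.

| $C$ | $\gamma$ | $d$ | Averages needed | Averages sufficient |
|---|---|---|---|---|
| 7 | 0.1 | 0.83 | – | $O(k^2)$ |
| 7 | 0.9 | 5.30 | $k^{5-o(1)}$ | $O(k^6)$ |
| 7 | 0.99 | 17.45 | $k^{17-o(1)}$ | $O(k^{18})$ |
| 10 | 0.1 | 0.96 | – | $O(k^2)$ |
| 10 | 0.99 | 20.33 | $k^{19-o(1)}$ | $O(k^{22})$ |

*Table 1. Size of an exact decoupled scheme.*

## 5. Conclusion and Future Work

For perfect features and fixed $\gamma$ and $C>2$, we determined how many fixed averages are needed for off-policy prediction from single transitions. The exponent of $k$ is within two of $\operatorname{arccosh}(C-1)/\operatorname{arccosh}(1/\gamma)$. The quadratic budget of SCE-MSPBEM can be made sufficient for all discount factors exactly when $C\le2$. For larger $C$ and long horizons, no change of objective or optimizer achieves this while the averages remain fixed in advance.

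Three questions remain open. The first is the exact exponent within the interval of Theorem 1(b). The second is the number of averages needed when $\nu$ is known before the statistics are chosen, a case our construction does not cover. The third is the approximation error attainable by decoupled schemes of a given size when the features are imperfect.
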